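# Deferred Acceptance under Overlapping Quotas: A Logarithmic Gain over Matroids, and No More

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider two-sided matching with overlapping regional maximum quotas, where each hospital belongs to at most $k\ge2$ regions and each region contains at most $\Delta$ hospitals. We ask what fraction of the doctors the generalized Deferred Acceptance (DA) mechanism can be guaranteed to place when their first choices jointly satisfy all quotas. In the worst case over such quota systems, with quotas scaled to be sufficiently large, we show that (i) replacing the constraints by a matroid, as Kojima, Tamura, and Yokoo (2018) propose, gives an optimal guarantee of exactly $k/(1+(k-1)\Delta)$, (ii) no choice function satisfying substitutability and the law of aggregate demand guarantees more than $(k+\ln\Delta)/((k-1)\Delta)$, and (iii) an M$^\natural$-concave function that enforces the quotas through finite payoffs guarantees $(1-o(1))\ln\Delta/((k-1)\Delta)$ as $\Delta\to\infty$. Thus, for fixed $k$, the matroid approach can be improved by an unbounded factor, and the improvement is asymptotically optimal among those choice functions, including the leading constant.

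*JEL Classification:* C78, D47, D61

*Keywords:* matching with constraints, overlapping quotas, M$^\natural$-concavity, matroids, law of aggregate demand, deferred acceptance.

## 1 Introduction

A clearinghouse may have to respect several kinds of quotas at once. A medical match, for instance, may cap the number of residents in each prefecture and also the number in each specialty. Every program is then subject to two quotas, and the two classifications cross.

Kojima, Tamura, and Yokoo (2018, henceforth KTY) provide a general method for matching under constraints. The hospitals are represented by one payoff function, which equals $-\infty$ on infeasible sets of contracts. If this function is M$^\natural$-concave, the generalized DA mechanism is stable and strategyproof for doctors. The feasible sets must then form a matroid, which crossing quotas generally do not. For this case KTY (Section 6.1 and Appendix D.3) recommend shrinking the feasible family to a matroid. They give algorithms that find a maximal such matroid, observe that the results can be poor, and note that their model has no measure of quality other than set inclusion.

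This paper measures the loss and determines how much of it is avoidable. Suppose that every doctor could receive her first choice without violating any quota. The *service ratio* is the fraction of doctors that the mechanism is sure to place in such a market. Let each hospital lie in at most $k$ regions, and let each region contain at most $\Delta$ hospitals. For large quotas, we obtain the following optimal worst-case ratios, where $o(1)$ refers to $\Delta\to\infty$ with $k\ge 2$ fixed.

| Choice function used in DA | Optimal guarantee | Case $k=2$ |
|---|---|---|
| M$^\natural$-concave, finite only on feasible sets | $\dfrac{k}{1+(k-1)\Delta}$ | $\dfrac{2}{\Delta+1}$ |
| M$^\natural$-concave | $(1+o(1))\dfrac{\ln\Delta}{(k-1)\Delta}$ | $\sim\dfrac{\ln\Delta}{\Delta}$ |
| Substitutable, with the law of aggregate demand | $(1+o(1))\dfrac{\ln\Delta}{(k-1)\Delta}$ | $\sim\dfrac{\ln\Delta}{\Delta}$ |

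Dividing each quota into fixed artificial caps already guarantees $1/\Delta$. The first row therefore says that no way of choosing a matroid improves on artificial caps by a factor of two in the worst case.

Our main results are the other two rows. They start from the observation that quotas need to hold only at the sets the hospitals actually choose, and not at every set with a finite payoff. We construct an M$^\natural$-concave function that is finite everywhere and whose maximizers always satisfy every quota. KTY's general results apply to it, so the mechanism remains strategyproof, and it also eliminates justified envy. Its guarantee exceeds that of the best matroid by a factor of about $(\ln\Delta)/k$. We also prove that the larger class of choice functions used by Hatfield and Milgrom (2005) offers no further asymptotic gain.

The logarithm has a simple source. The law of aggregate demand lets each admitted newcomer displace at most one doctor. Suppose that every hospital always admits its first $b$ applicants. If $d$ hospitals in a region are busy, then $b$ admissions at a new hospital can pay for lowering each of their caps by $b/d$. Summing over $d$, a hospital that is alone in its region can be given about $b\ln\Delta$ seats.

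Section 2 introduces the model, and Section 3 determines the guarantee of the matroid approach. Section 4 proves the general upper bound, and Section 5 attains it. Section 6 discusses the scope of the results, and Section 7 concludes. The longer proofs are in the Appendix.

### Related literature

Regional maximum quotas were studied by Kamada and Kojima (2015). Kamada and Kojima (2018) show that their stability concept is compatible with strategyproofness exactly when regions form a hierarchy. For general hereditary constraints, Goto et al. (2017) and Kimura et al. (2023) obtain strategyproof mechanisms by giving up or weakening fairness. Cho et al. (2024) examine which efficiency axioms are compatible with fairness and strategyproofness. Our question is quantitative: how many doctors can DA place while retaining both properties?

For a matroid contained in the feasible family, our ratio is the approximation measure behind the substitutability index of Milgrom (2017), studied further by de Vries and Vohra (2020). Our proof of the matroid bound borrows two ideas from secret sharing. These are the star decomposition of Stinson (1994) and the induction over subcubes of Csirmaz (2015).

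The closest antecedent of our general upper bound is Immorlica, Mahdian, and Mirrokni (2008), who bound cross-monotonic cost-sharing schemes for vertex cover. Cross-monotonicity corresponds to substitutability, and their averaging argument, transcribed to our setting, gives $O(\Delta^{-1/2})$ for $k=2$. We use the law of aggregate demand to repeat an averaging step at $\Delta-1$ scales, which gives the sharp bound of order $(\ln\Delta)/\Delta$.

Our construction uses the conjugacy between M$^\natural$-convex and L$^\natural$-convex functions (Murota, 2003), together with the log-sum potential familiar from logit demand.

## 2 Model

A **quota system** $Q$ consists of a finite set $H$ of hospitals, a family $R$ of nonempty subsets of $H$ called regions, and positive integer quotas $(q_h)_{h\in H}$ and $(q_r)_{r\in R}$. It has **type** $(k,\Delta)$ if each hospital lies in at most $k$ regions and each region has at most $\Delta$ hospitals. Throughout, $k,\Delta\ge2$. For a positive integer $t$, the system $tQ$ multiplies all quotas by $t$. Let $u_h$ be the minimum of $q_h$ and the quotas of the regions containing $h$. For a vector $z$, write $z(W)=\sum_{h\in W}z_h$. Let $\eta_s=\sum_{i=1}^s1/i$.

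There is a finite set $D$ of doctors, and the set of contracts is $X=D\times H$. Each doctor strictly ranks her acceptable contracts, and each hospital has a strict priority order over doctors. For $Y\subseteq X$, let $\xi_h(Y)$ be the number of contracts in $Y$ at $h$. We say $Y$ **respects** $Q$ if $\xi_h(Y)\le q_h$ for all $h$ and $\sum_{h\in r}\xi_h(Y)\le q_r$ for all $r$. A **matching** is a set that respects $Q$ and has at most one contract per doctor.

The hospitals have one choice function $Ch$, with $Ch(Y)\subseteq Y$. It is **substitutable** if $Y\setminus Ch(Y)\subseteq Z\setminus Ch(Z)$ whenever $Y\subseteq Z$. It satisfies the **law of aggregate demand** if $|Ch(Y)|\le|Ch(Z)|$ whenever $Y\subseteq Z$. It **respects priorities** if, at each hospital, every chosen contract has higher priority than every rejected one.

**Definition 1 (admissibility and service ratio).** A choice function is **admissible** for $Q$ if it is substitutable, satisfies the law of aggregate demand, and chooses only sets that respect $Q$. Its **service ratio** is
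$$\rho(Ch)=\min\{|Ch(Y)|/|Y| : Y\text{ is a nonempty matching}\}.$$

In each stage of DA, every doctor offers her best acceptable contract that has not been rejected, and $Ch$ is applied to these offers. The mechanism stops when nothing is rejected. For admissible $Ch$, it is strategyproof for doctors and stable with respect to $Ch$ (Hatfield and Milgrom, 2005; Aygün and Sönmez, 2013). The next lemma explains what the ratio measures.

**Lemma 1.** *Let $Ch$ be admissible, with $\rho=\rho(Ch)$.*

1. *If the doctors' first choices form a matching $Y$, then DA places at least $\rho|Y|$ doctors. Equality holds at some such profile with $Y\neq\emptyset$.*
2. *At every profile, DA places at least $\rho|Y|/(1+\rho)$ doctors for every matching $Y$ of acceptable contracts.*
3. *If $Ch$ respects priorities, no doctor has justified envy. That is, no doctor prefers a hospital that admits someone of lower priority.*

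*Proof.* Let $A$ be the set of all offers made and $\mu$ the outcome. Substitutability gives $Ch(A)\subseteq\mu$, and the law of aggregate demand gives $|Ch(A)|\ge|Ch(\mu)|=|\mu|$. Hence $\mu=Ch(A)$, which implies part 3. Moreover, $|\mu|\ge\rho|Y'|$ for every matching $Y'\subseteq A$.

All first choices lie in $A$, which gives the inequality in part 1. For equality, let the acceptable contracts be exactly those in a minimizer of Definition 1. In part 2, the contracts of $Y$ whose doctors are unplaced lie in $A$, so $|\mu|\ge\rho(|Y|-|\mu|)$. □

A payoff function $f:2^X\to\mathbb R\cup\{-\infty\}$ with $f(\emptyset)=0$ is **M$^\natural$-concave** if, for all $Y,Z$ and $y\in Y\setminus Z$, there is $z\in(Z\setminus Y)\cup\{\emptyset\}$ such that
$$f(Y)+f(Z)\le f(Y-y+z)+f(Z+y-z).$$
We require that $f$ have a unique maximizer $Ch_f(Y)$ among the subsets of each $Y$. For such $f$, the function $Ch_f$ is substitutable and satisfies the law of aggregate demand, and the sets of finite payoff form a matroid (KTY, Corollary 1 and Section 4).

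**Definition 2 (hard enforcement).** An M$^\natural$-concave function is **hard** for $Q$ if every set of finite payoff respects $Q$.

Any payoff function obtained by KTY's method of modifying constraints is hard. The following example shows that $Ch_f$ can be admissible without this property.

**Example 1.** Let $H=\{1,2,3\}$ and $R=\{\{1,2\},\{2,3\}\}$, with all quotas equal to one and $|D|\ge2$. A hard function has ratio at most $1/2$. Otherwise its matroid would contain a contract at hospital 2 and a pair of contracts at hospitals 1 and 3, and augmenting the former from the latter would violate a quota.

Now let $f(Y)=3\xi_1+\xi_2+3\xi_3-2(|Y|-1)_+$ when $\xi=\xi(Y)\le(1,1,1)$, and $f(Y)=-\infty$ otherwise, with ties broken by priority. This function is laminar concave, hence M$^\natural$-concave (KTY, Condition 3). It fills hospitals 1 and 3 whenever they have applicants, and fills hospital 2 only when neither has any. Thus $Ch_f$ is admissible and has ratio one.

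## 3 The guarantee of matroids

We first determine what hard enforcement can achieve.

**Theorem 1.** *Let $\beta_0=k/(1+(k-1)\Delta)$.*

1. *For every $Q$ of type $(k,\Delta)$, every $0<\beta<\beta_0$, and all sufficiently large $t$, there is a hard function $f$ for $tQ$ with $\rho(Ch_f)\ge\beta$, whatever the doctors and priorities.*
2. *There is a $Q$ of type $(k,\Delta)$, whose regions form $k$ partitions of $H$, such that for all $t$ and $|D|\ge t|H|$, every hard function $f$ for $tQ$ has $\rho(Ch_f)\le\beta_0$.*

*Proof.* For part 1, add copies of the region $\{h\}$ with quota $u_h$ until every hospital lies in exactly $k$ regions. The function
$$g(W)=\sum_{r}\min\{q_r,\ u(W\cap r)\}\qquad(W\subseteq H)$$
is integral, monotone, and submodular. It satisfies $g(\{h\})\le kq_h$ and
$$g(r)\le q_r+(k-1)u(r)\le(1+(k-1)\Delta)q_r.$$
The sets $Y$ satisfying
$$\sum_{h\in W}\xi_h(Y)\le\lceil\beta t/k\rceil\, g(W)+|W|\quad\text{for all }W\subseteq H\tag{1}$$
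form a matroid (Edmonds, 1970). Since $\beta<\beta_0$, they respect $tQ$ for large $t$.

If $\xi$ is the distribution of a matching for $tQ$, then $k\xi(W)=\sum_r\xi(W\cap r)\le tg(W)$. Hence the vector $\lceil\beta\xi\rceil\le\xi$ satisfies (1). Let $f$ be a sum of generic positive contract values on the matroid, and $-\infty$ elsewhere. It is M$^\natural$-concave (KTY, Condition 1) and chooses a largest independent subset, so its ratio is at least $\beta$.

For part 2, let the hospitals be the axis-parallel lines of $\mathbb Z_k^\Delta$. Each point defines a region, consisting of the $\Delta$ lines through it. Grouping points by their coordinate sum gives $k$ partitions. All quotas are one.

Assign $t$ distinct doctors to each hospital, with no doctor assigned twice, and let $B(W)$ be the corresponding contracts at the hospitals in $W$. Given a hard $f$ with ratio $\rho$, let $g(W)$ now be the rank of $B(W)$ in its matroid, divided by $t$. Then $g(r)\le1$ for every region, and $g(M)\ge\rho|M|$ for every set $M$ of parallel lines.

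A $j$-cube is obtained by fixing the last $\Delta-j$ coordinates. Let $G_j$ be the largest value of $g$ on the set of all lines meeting a $j$-cube, so $G_0\le1$. A $(j+1)$-cube consists of $k$ such cubes, and the same $k^j$ lines in direction $j+1$ meet all of them. Applying submodularity $k-1$ times gives
$$G_{j+1}\le kG_j-(k-1)\rho k^j.$$
Hence $G_\Delta/k^\Delta\le1-\Delta\rho(k-1)/k$. The lines in one direction give $G_\Delta\ge\rho k^{\Delta-1}$. Together, these inequalities yield $\rho\le\beta_0$. □

## 4 An upper bound for all admissible choice functions

The preceding argument depends on the submodularity of a rank function. It does not extend to all admissible choice functions, because $|Ch(Y)|$ need not be submodular, as Example 1 shows. We therefore use a different market and a different induction.

**Theorem 2.** *There is a $Q$ of type $(k,\Delta)$, whose regions form $k$ partitions of $H$, such that for all $t$ and $|D|\ge t|H|$, every admissible choice function for $tQ$ satisfies*
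$$\rho(Ch)\le\frac1\Delta+\frac{\eta_{\Delta-1}}{(k-1)\Delta}\le\frac{k+\ln\Delta}{(k-1)\Delta}.$$

*Proof.* Let $\ell=(k-1)\Delta$, and consider the set of points
$$P=(\{1,\dots,\Delta\}\times\mathbb Z_{k-1})^\Delta.$$
A *line* in direction $c$ consists of the $\ell$ points obtained by varying coordinate $c$. A *segment* in direction $c$ consists of the $k-1$ points obtained by varying only the $\mathbb Z_{k-1}$ component of coordinate $c$. Segments are labeled by their direction, so for $k=2$ a segment is a point together with a direction.

The hospitals are the segments. Each point defines a region, consisting of the $\Delta$ segments through it. Each line defines a region, consisting of the $\Delta$ segments of its direction that it contains. The line regions form one partition of $H$. The point regions form $k-1$ more, according to the sum of the $\mathbb Z_{k-1}$ components. All quotas are one.

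Define $B(W)$ as in the proof of Theorem 1. For $W'\subseteq W\subseteq H$, let
$$n(W'\mid W)=|Ch(B(W))\cap B(W')|/t,\qquad n(W)=n(W\mid W).$$
By substitutability, $n(W'\mid W)$ is nonincreasing in $W$. By the law of aggregate demand, $n(W)$ is nondecreasing in $W$. The quotas give $n(r)\le1$.

For a nonempty set $S$ of directions, an *$S$-block* is a set of points obtained by fixing the coordinates in $S$. For an $S$-block $U$ and $c\in S$, let $F_c(U)$ be the set of segments in direction $c$ that meet $U$, and let $F(U)=\bigcup_{c\in S}F_c(U)$. Summing over all $S$-blocks, define
$$\alpha(S)=\frac1{|P|}\sum_U n(F(U)),\qquad \alpha_c(S)=\frac1{|P|}\sum_U n(F_c(U)\mid F(U)).$$
Then $\sum_{c\in S}\alpha_c(S)=\alpha(S)$. Let $A_s$ be the average of $\alpha(S)$ over sets of size $s$.

If $|S|=\Delta$, each $F(U)$ is a point region, so $A_\Delta\le1$. If $|S|=1$, then $F(U)$ consists of $|U|$ segments on distinct parallel lines. No two share a region, so $B(F(U))$ is a matching. Therefore $A_1\ge\rho(Ch)$.

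Now let $|S|=s\ge2$ and $c\in S$. An $(S-c)$-block $U'$ is the disjoint union of $S$-blocks $U_1,\dots,U_\ell$. Put $W=\bigcup_iF(U_i)$, which contains $F(U')$. The segments of $W$ in direction $c$ form $|U'|/\ell$ line regions, and each such region $r$ has $n(r\mid W)\le n(r)\le1$. Every other segment of $W$ lies in some $F(U_i)\setminus F_c(U_i)$. Using the law of aggregate demand and then substitutability,
$$n(F(U'))\le n(W)\le\frac{|U'|}{\ell}+\sum_{i=1}^{\ell}\Big[n(F(U_i))-n(F_c(U_i)\mid F(U_i))\Big].$$
Summing over $U'$ gives $\alpha(S-c)\le1/\ell+\alpha(S)-\alpha_c(S)$. Averaging over $S$ and $c\in S$, and dividing by $s-1$, we obtain
$$\frac{A_{s-1}}{s-1}\le\frac{A_s}{s}+\frac1{\ell(s-1)}.$$
Adding these inequalities for $s=2,\dots,\Delta$ gives $A_1\le1/\Delta+\eta_{\Delta-1}/\ell$. □

## 5 Attaining the bound

### 5.1 An elementary rule

We first implement the idea in the Introduction directly. The resulting rule has the optimal order for fixed $k$, and it needs quotas only of order $k\Delta$, however many hospitals there are. We do not claim that it comes from an M$^\natural$-concave function.

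Suppose that all quotas equal $q=(k+1)b\Delta$ for an integer $b\ge2$. By adding singleton regions, assume that every hospital lies in some region. Fix an order of the hospitals, and number the regions of each hospital.

Given $Y$, let $w=\xi(Y)$. Hospital $h$ sends to its $i$-th region $r$ the *signal*
$$\sigma_{hr}=\min\{b,\ (w_h-(i-1)b)_+\}.$$
Let $s_r=\sum_{h\in r}\sigma_{hr}$. Call $h$ *busy* if $w_h\ge kb$. For busy $h$ and $r\ni h$, put
$$z_{hr}=(b-1)\eta_{s_r}+\frac1{s_r}\sum_{g\in r,\ g\le h}\sigma_{gr}.$$
A hospital that is not busy accepts all its contracts. A busy hospital accepts contracts in priority order up to the cap
$$kb+\Big(\lfloor(b-1)\eta_{b\Delta}\rfloor-\max_{r\ni h}\lfloor z_{hr}\rfloor\Big)_+.\tag{2}$$
The second term of $z_{hr}$ staggers the rounding, so that two caps never fall at the same time.

**Proposition 1.** *If $Q$ has type $(k,\Delta)$ and all quotas equal $(k+1)b\Delta$ for an integer $b\ge2$, this rule is admissible, respects priorities, and has service ratio at least $\ln\Delta/(8(k+1)\Delta)$.*

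### 5.2 An asymptotically optimal M$^\natural$-concave function

The next theorem allows unequal quotas, attains the leading constant of Theorem 2, and stays within KTY's class of payoff functions.

**Theorem 3.** *Let $Q$ have type $(k,\Delta)$ with $\Delta\ge4000$. For all sufficiently large $t$, and for all doctors and priorities, there is a finite-valued M$^\natural$-concave function $f$ such that $Ch_f$ is admissible for $tQ$, respects priorities, and satisfies*
$$\rho(Ch_f)\ge\frac{\ln\Delta-2\ln\ln\Delta-4}{(k-1)\Delta}.$$

We construct $f$ from a smooth indirect payoff $V(p)$, where $p_h\ge0$ is a shadow price for doctors at $h$ and $-\partial_hV(p)$ is the demand for them. These prices are only a device for defining $f$, and no payments are made. The following lemma turns two conditions on the Hessian of $V$ into exact discrete concavity.

**Lemma 2.** *Let $V:\mathbb R_+^H\to\mathbb R_+$ be twice continuously differentiable with bounded Hessian. Suppose that, for some $\gamma>0$, everywhere on $\mathbb R_+^H$,*
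$$\partial_g\partial_hV\le-\gamma\quad(g\ne h),\qquad\sum_h\partial_g\partial_hV\ge\gamma\quad(g\in H).\tag{3}$$
*Let $\mathcal P=\{p\ge0:V(p)\le V(0)+1\}$. There is a constant $C$ such that, for all large $t$ and all doctors and priorities, some finite-valued M$^\natural$-concave $f$ has the following properties. Its choice function respects priorities, and for every $Y$, with $y=\xi(Ch_f(Y))$:*

1. *There is $p\in\mathcal P$ such that $y_h\le-t\,\partial_hV(p)+C$ whenever $y_h>0$.*
2. *If a contract at $h$ is rejected from $Y$, there is $p\in\mathcal P$ such that $p_h=0$ and $y_g\ge-t\,\partial_gV(p)-C$ for all $g$.*

The function $V$ used for Theorem 3 has three parts. A logit potential for each region supplies the signal seats, while limiting the region's own signals to a small share of its quota. This limit is why the constant involves $k-1$ and not $k$. A second part supplies the logarithmic extra seats, but only at prices below a small threshold $\omega$. These seats add much to demand and little to value, so the complementarities they create are only of order $\omega$. A small quadratic term removes those complementarities.

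To summarize, define the **guarantee** of a class of choice functions as the supremum of all $\beta$ with the following property: for every $Q$ of type $(k,\Delta)$, all sufficiently large $t$, and all doctors and priorities, the class contains an admissible function for $tQ$ with ratio at least $\beta$. Theorems 1–3 give the following.

**Corollary 1.** *The guarantee of hard M$^\natural$-concave functions is $k/(1+(k-1)\Delta)$. For fixed $k$ and $\Delta\to\infty$, the guarantee of all M$^\natural$-concave functions and that of all admissible choice functions are both $(1+o(1))\ln\Delta/((k-1)\Delta)$.*

## 6 Discussion

### 6.1 Lotteries and seat types

The upper bounds in Theorems 1 and 2 use only inequalities that are linear in the rank function or in $n(\cdot\mid\cdot)$. They therefore hold for lotteries over choice functions, drawn independently of the reports, when $|Ch(Y)|$ in Definition 1 is replaced by its expectation.

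Several applications in KTY enlarge the set of contracts by distinguishing types of seats. This does not evade Theorem 2. Let each doctor in its proof apply only to her assigned hospital, trying the seat types in a fixed order. By substitutability and induction on the stages, adding participants enlarges the set $A$ of offers. The outcome is $Ch(A)$, so an unplaced doctor remains unplaced, and the number placed does not fall. Apart from the quotas, these are the only properties the proof uses.

### 6.2 Limitations

The results concern the worst case. The markets in the two upper bounds have exponentially many hospitals in $\Delta$, and particular markets can allow much better ratios. The threshold for $t$ in Theorem 3 depends on $Q$. We have not optimized the lower-order terms, and for $k=2$ the stated bound overtakes $2/(\Delta+1)$ only near $\Delta=5\times10^4$. Finally, Theorem 2 concerns DA with admissible choice functions. It is not an impossibility result for all fair and strategyproof mechanisms.

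## 7 Conclusion

This paper determined the worst-case cost of running DA under large overlapping quotas. Replacing the constraints by a matroid gains less than a factor of two over artificial caps. Enforcing them through finite M$^\natural$-concave payoffs gains a logarithmic factor, and for a fixed overlap $k$ this is asymptotically the most that substitutability and the law of aggregate demand permit. By this measure, the restrictive step in KTY's method is the identification of feasibility with finite payoff, while M$^\natural$-concavity itself costs nothing asymptotically. Whether a fair and strategyproof mechanism of another kind can exceed the bound of Theorem 2 is left for future research.

# Appendix

## A Properties of L$^\natural$-convex functions

Let $\mathbf 1$ be the all-ones vector and $e_h$ the $h$-th unit vector. A function $G:\mathbb Z^H\to\mathbb Z\cup\{+\infty\}$ that is finite somewhere is **L$^\natural$-convex** if
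$$G(p)+G(p')\ge G((p-j\mathbf 1)\vee p')+G(p\wedge(p'+j\mathbf 1))\tag{4}$$
for all $p,p'$ and all integers $j\ge0$. The case $j=0$ is submodularity. We use two results from Murota (2003, Theorems 7.7 and 8.12).

**Property 1 (midpoint convexity).** *An L$^\natural$-convex $G$ satisfies $G(p)+G(p')\ge G(\lceil(p+p')/2\rceil)+G(\lfloor(p+p')/2\rfloor)$.*

**Property 2 (conjugacy).** *If $G$ is integer-valued and L$^\natural$-convex, then $F(y)=\inf_p\{G(p)+p\cdot y\}$ is M$^\natural$-concave on $\mathbb Z^H$. That is, whenever $y_h>y'_h$,*
$$F(y)+F(y')\le F(y-e_h+v)+F(y'+e_h-v)$$
*holds for $v=0$ or for some $v=e_g$ with $y_g<y'_g$.*

We also need a local criterion. Write $\delta_hG(p)=G(p+e_h)-G(p)$.

**Property 3 (local criterion).** *Suppose that $G$ is finite exactly on $\mathbb Z_+^H$, and that on this set $\delta_hG(p+e_g)\le\delta_hG(p)$ for $g\ne h$ and $\delta_hG(p+\mathbf 1)\ge\delta_hG(p)$ for all $h$. Then $G$ is L$^\natural$-convex.*

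*Proof.* For $p,p'\ge0$, put $z=(p-p'-j\mathbf 1)_+$. Inequality (4) reads
$$G(p'+z)-G(p')\le G(p)-G(p-z).$$
Start from $a=p'$ and $a'=p-z\ge0$, and add $z$ to both, one unit at a time. Throughout, $a'\le a+j\mathbf 1$, with equality on the support of $z$. At a step in coordinate $h$, the hypotheses therefore give $\delta_hG(a)\le\delta_hG(a+j\mathbf 1)\le\delta_hG(a')$. Summing over the steps proves the claim. □

## B Proofs

### B.1 Proof of Proposition 1

The rule respects priorities by construction.

*Substitutability and the law of aggregate demand.* Add one contract at a hospital $g$. If $g$ was busy, no signal or cap changes, and both properties hold for this addition. Otherwise the new contract is accepted, $g$ rejects nothing, and at most one signal rises by one.

Suppose that $s_r$ rises from $s$ to $s+1$, and let $h\in r$ have been busy. Let $T$ and $T'$ be the sum $\sum_{g'\in r,\,g'\le h}\sigma_{g'r}$ before and after the addition. Then $z_{hr}$ rises by
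$$\frac{b-1+(T'-T)-T/s}{s+1}\in\Big[0,\frac b{s+1}\Big).$$
Each busy hospital sends signal $b$, so the old values $z_{hr}$ are at least $b/s$ apart modulo one. Hence at most one of their integer parts changes, and it rises by one. No cap increases, and at most one contract is displaced. Both properties follow.

*Quotas.* If $r$ contains $d\ge1$ busy hospitals, then $s_r\ge bd$. For each of them, the second term in (2) is at most $b\ln(\Delta/d)+1$. The region thus accepts at most
$$kb\Delta+bd\ln(\Delta/d)+d\le kb\Delta+b\Delta/e+\Delta\le q$$
contracts. The case $d=0$ is immediate, and the hospital quotas follow from the regional ones.

*Service ratio.* For busy $h$, let $s=\max_{r\ni h}s_r$, so $b\le s\le b\Delta$. Since $\eta_{b\Delta}-\eta_s\ge\ln(b\Delta/s)-1/b$, its cap is at least
$$kb-3+(b-1)\ln(b\Delta/s)\ge1+(b/2)\ln(b\Delta/s).\tag{5}$$
Let $Y$ be a matching with distribution $\xi$, and put $\tau=\ln\Delta/(4(k+1)\Delta)$. Call $h$ large if $\tau\xi_h\ge1$.

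Select $\lceil\tau\xi_h\rceil\le2\tau\xi_h$ contracts of $Y$ at each large hospital and none elsewhere. Then $s_r\le2\tau q=(b/2)\ln\Delta\le b\sqrt\Delta$. By (5), every cap is at least $1+\tau q$, so this subset is accepted in full. A subset with one contract at each other hospital having $\xi_h>0$ is also accepted in full. The two subsets together have at least $\tau|Y|$ contracts. The law of aggregate demand gives $|Ch(Y)|\ge\tau|Y|/2$. □

### B.2 Proof of Lemma 2

Put $L=\gamma t/2$. Define $G(\pi)=\lfloor tL\,V(\pi/L)\rfloor$ for $\pi\in\mathbb Z_+^H$, and $G=+\infty$ elsewhere.

Before rounding, (3) makes $\delta_hG(\pi+e_g)-\delta_hG(\pi)$ at most $-\gamma t/L=-2$ for $g\ne h$. It likewise makes $\delta_hG(\pi+\mathbf 1)-\delta_hG(\pi)$ at least $2$. Rounding changes each expression by less than $2$, so $G$ is L$^\natural$-convex by Property 3.

The Hessian of $V$ is bounded and $t/L$ is constant. Hence there is a $C$, independent of $t$, such that
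$$|\delta_hG(\pi)-t\,\partial_hV(\pi/L)|\le C,\qquad|\delta_hG(\pi-e_h)-t\,\partial_hV(\pi/L)|\le C,\tag{6}$$
where the second inequality applies when $\pi_h\ge1$.

Let $F(y)=\min_\pi\{G(\pi)+\pi\cdot y\}$ for $y\in\mathbb Z_+^H$. The minimum exists because the finite values are nonnegative integers. Choose positive contract values $v(x)$ that agree with each hospital's priorities, have distinct subset sums, and total less than $1/2$. Define
$$f(Y)=F(\xi(Y))-F(0)-\frac{|Y|}2+\sum_{x\in Y}v(x).$$

To check M$^\natural$-concavity, take a contract of $Y\setminus Z$ at $h$. If $\xi_h(Y)\le\xi_h(Z)$, exchange it with a contract of $Z\setminus Y$ at $h$. Otherwise apply Property 2. If that property calls for a hospital $g$, then $\xi_g(Y)<\xi_g(Z)$, so $Z\setminus Y$ has a contract at $g$. The linear terms cancel in every case.

Distinct sets have distinct payoffs, and $Ch_f$ respects priorities. Moreover, $y=\xi(Ch_f(Y))$ maximizes $F(y)-y(H)/2$ over the integer vectors $0\le y\le\xi(Y)$.

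Let $\Pi$ be the set of minimizers defining $F(y)$. By submodularity it is closed under $\vee$. Each $\pi\in\Pi$ has $G(\pi)\le G(0)$, so $\pi/L\in\mathcal P$ once $tL\ge1$. Minimality also gives
$$y_h\ge-\delta_hG(\pi)\ \text{ for all }h,\qquad y_h\le-\delta_hG(\pi-e_h)\ \text{ if }\pi_h\ge1.\tag{7}$$

For part 1, let $y_h>0$, and suppose that every $\pi\in\Pi$ has $\pi_h=0$. By Property 1, the function $\phi(j)=\min\{G(\pi)+\pi\cdot y:\pi_h=j\}$ is convex on $\mathbb Z_+$. Since $\phi(1)\ge\phi(0)+1$, we have $\phi(j)\ge\phi(0)+j$ for all $j$. Thus $F(y-e_h)=F(y)$, contradicting the optimality of $y$. Hence some $\pi\in\Pi$ has $\pi_h\ge1$. Taking joins gives one $\pi\in\Pi$ that works for all such $h$. Now apply (6) and (7) with $p=\pi/L$.

For part 2, let $y_h<\xi_h(Y)$. Optimality and integrality give $F(y+e_h)\le F(y)$. If $\pi$ attains $F(y+e_h)$, then
$$F(y)\le G(\pi)+\pi\cdot y=F(y+e_h)-\pi_h\le F(y)-\pi_h.$$
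So $\pi_h=0$ and $\pi\in\Pi$. Again apply (6) and (7). □

### B.3 Proof of Theorem 3

Let $\lambda=\ln\Delta$ and $\varepsilon=1/\lambda$. Let $\beta$ be the bound in the theorem, which lies in $(0,1)$ for $\Delta\ge4000$. Put
$$a_r=\varepsilon q_r,\qquad b_h=\frac{(1-2\varepsilon)u_h}{(k-1)\Delta}.$$
Below, $\omega\in(0,1]$ is a small parameter. Constants in $O(\cdot)$ may depend on $Q$, $k$, and $\Delta$, but not on $\omega$, $p$, or $t$.

**Step 1: The potential.** For $p\ge0$, define
$$m_h=b_he^{-p_h},\qquad s_r=\sum_{h\in r}m_h,\qquad\theta_r=\frac{a_r}{a_r+s_r},\qquad\psi_r=\ln\Big(1+\frac{a_r}{s_r}\Big)-\theta_r.$$
We have $\psi_r=-\ln(1-\theta_r)-\theta_r>0$ and $d\psi_r/ds_r=-\theta_r^2/s_r$. Thus
$$\partial_g\psi_r=\theta_r^2m_g/s_r\quad(g\in r),\tag{8}$$
and $\partial_g\psi_r=0$ for $g\notin r$. Define $\kappa_h$ by
$$e^{-\kappa_h/b_h}=1-\Big(1-\frac1\Delta\Big)\prod_{r\ni h}(1-e^{-\psi_r}).$$
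The right side is the probability of a union of independent events with probabilities $1/\Delta$ and $e^{-\psi_r}$. It lies between the largest of these probabilities and their sum. Consequently, for $r\ni h$,
$$\kappa_h\le b_h\lambda,\qquad\kappa_h\le b_h\psi_r,\qquad e^{-\kappa_h/b_h}\le\frac1\Delta+\sum_{r'\ni h}e^{-\psi_{r'}},\qquad0\le\frac{\partial\kappa_h}{\partial\psi_r}\le b_h.\tag{9}$$

Since $s_r\le b(r)$, each $\kappa_h$ is bounded below by a positive constant. On $\{p\ge0:p_h\le1\}$, every $r\ni h$ has $s_r\in[b_h/e,\,b(r)]$, so the first and second derivatives of $\kappa_h$ are bounded there.

Let $\chi_h=(1-p_h/\omega)_+^2$, and note that $b_h\chi_h\le m_h$. Define
$$U=\sum_ra_r\ln\Big(1+\frac{s_r}{a_r}\Big),\qquad E=\frac\omega3\sum_h\Big(1-\frac{p_h}\omega\Big)_+^3\kappa_h,\qquad\Gamma=\sum_hp_h^2+\sum_{\{g,h\}}(p_g-p_h)^2.$$
For fixed $\omega$, all three functions are nonnegative and twice continuously differentiable, with bounded Hessians.

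**Step 2: The Hessian conditions.** Differentiation gives $\partial_gU=-\sum_{r\ni g}\theta_rm_g$. The off-diagonal second derivatives of $U$ are nonpositive, and
$$\sum_h\partial_g\partial_hU=\sum_{r\ni g}\theta_r^2m_g.\tag{10}$$
Also, $\partial_gE=-\chi_g\kappa_g+O(\omega)$, and
$$\partial_g\partial_hE=\mathbb 1_{g=h}\frac{2\sqrt{\chi_g}\,\kappa_g}{\omega}-\chi_g\,\partial_h\kappa_g-\chi_h\,\partial_g\kappa_h+O(\omega).\tag{11}$$
By (8) and (9), the first derivatives of the $\kappa$'s are nonnegative. Hence the off-diagonal entries in (11) are at most $O(\omega)$.

Now sum (11) over $h$. We have $\chi_g\sum_h\partial_h\kappa_g\le kb_g\chi_g$. For small $\omega$ the first term of (11) is at least this large, because $\sqrt{\chi_g}\ge\chi_g$ and $\kappa_g$ is bounded away from zero. For the third term,
$$\sum_h\chi_h\,\partial_g\kappa_h\le\sum_{r\ni g}\frac{\theta_r^2m_g}{s_r}\sum_{h\in r}b_h\chi_h\le\sum_{r\ni g}\theta_r^2m_g,$$
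which is offset by (10).

So there is a constant $C_0>0$ such that, for all small $\omega$, the Hessian of $U+E$ has off-diagonal entries at most $C_0\omega$ and row sums at least $-C_0\omega$. The Hessian of $\Gamma$ has off-diagonal entries $-2$ and row sums $2$. With $\gamma=C_0\omega$, the function
$$V=U+E+\gamma\Gamma$$
therefore satisfies (3). Let $f$ and $C$ be given by Lemma 2.

On $\mathcal P$ we have $\gamma\Gamma(p)\le V(0)+1=O(1)$. Hence $\|p\|=O(\omega^{-1/2})$ and $\gamma\nabla\Gamma=O(\sqrt\omega)$. It follows that, on $\mathcal P$,
$$-\partial_hV(p)=x_h(p)+O(\sqrt\omega),\qquad\text{where}\quad x_h(p)=\sum_{r\ni h}\theta_rm_h+\chi_h\kappa_h\ge0.$$
Let $\zeta$ be a uniform bound on this error, plus $(C+1)/t$. We can make $\zeta$ arbitrarily small by first choosing $\omega$ small and then taking $t$ large.

**Step 3: Every choice respects the quotas.** For every $p\ge0$, (9) and $b_h\chi_h\le m_h$ give
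$$\sum_{h\in r}x_h(p)\le(k-1)b(r)+\theta_rs_r+\psi_rs_r=(k-1)b(r)+s_r\ln\Big(1+\frac{a_r}{s_r}\Big).$$
The right side is at most $(1-2\varepsilon)q_r+a_r=(1-\varepsilon)q_r$. Moreover, $x_h(p)\le(k+\lambda)b_h\le(1-\varepsilon)q_h$, because $k+\lambda\le(k-1)\Delta$.

By part 1 of Lemma 2, the distribution $y$ of any chosen set satisfies $y_h/t\le x_h(p)+\zeta$ for some $p$ and all $h$. Thus the chosen set respects $tQ$ once $\Delta\zeta\le\varepsilon$, and $Ch_f$ is admissible.

**Step 4: The service ratio.** Let $Y$ be a matching for $tQ$ with distribution $\xi$. Select $Y'\subseteq Y$ with $\xi(Y')=\lceil\beta\xi\rceil$. We claim that $Ch_f(Y')=Y'$.

Suppose instead that a contract at $h$ is rejected. Part 2 of Lemma 2 gives a $p$ with $p_h=0$ and
$$x_g(p)\le\beta\xi_g/t+\zeta\quad\text{for all }g.\tag{12}$$
Put $\beta'=\lambda/((k-1)\Delta)>\beta$, and take $\Delta\zeta\le\beta'-\beta$. Then every region satisfies
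$$a_r(1-\theta_r)=\theta_rs_r\le\sum_{g\in r}x_g(p)\le\beta'q_r.$$
Hence $e^{-\psi_r}=(1-\theta_r)e^{\theta_r}\le e\lambda\beta'$. By (9) and $k/(k-1)\le2$,
$$e^{-\kappa_h/b_h}\le\frac{1+2e\lambda^2}{\Delta}\le\frac{e^2\lambda^2}{\Delta}.$$
Since $p_h=0$, we have $\chi_h=1$. Therefore
$$x_h(p)\ge\kappa_h\ge\frac{(1-2/\lambda)(\lambda-2\ln\lambda-2)}{(k-1)\Delta}\,u_h=\Big(\beta+\frac{4\ln\lambda+4}{\lambda(k-1)\Delta}\Big)u_h.$$
But $\xi_h\le tu_h$, so (12) gives $x_h(p)\le\beta u_h+\zeta$. This is a contradiction when $\zeta<(4\ln\lambda+4)/(\lambda(k-1)\Delta)$, which proves the claim.

The law of aggregate demand now gives $|Ch_f(Y)|\ge|Y'|\ge\beta|Y|$. None of the requirements on $\omega$ and $t$ depends on the doctors or their priorities. □
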